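# Beyond Leximin: Asymptotically Optimal Guarantees for a Sequence of Collective Decisions with Borda Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many groups face the same kind of decision again and again, as a reading club does when it picks its next book. Suppose that $n$ agents rank $m$ candidates in each round, and that utilities are Borda scores. Kahana and Hazon proved that the online leximin mechanism keeps every agent within one point of her proportional share, which is $t(m-1)/n$ after $t$ rounds. For every $n\ge3$, we give a deterministic online mechanism that keeps this guarantee, is exactly proportional after $O(\log n)$ rounds, and gives every agent at least
$$\frac{t(m-1)}2-\big(1+\sqrt{\ln n}\big)\sqrt{\frac{(m^2-1)t}{6}}-O(m\log(mn)).$$
In the long run this is $n/2$ times the proportional share. The first term is the best possible. The second is the best possible up to a factor of $1+o(1)$ as $n\to\infty$, for all $m$ and $\log n\ll t\le m^{n/4}$. We also settle their conjecture that leximin is eventually proportional: it holds for $n\ge3$, from round $n$ on, and fails only for $n=2$ with $m$ even. Finally, we determine all parameters for which proportionality can be guaranteed when the number of rounds is known.

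## 1 Introduction

Consider a reading club that chooses one book from a new shortlist every month. The members rank the books, nobody knows the future shortlists, and nobody knows how long the club will last. A member whose favorite loses this month can be compensated later. She can also enjoy a book that someone else proposed. How much can the club promise to each member?

Kahana and Hazon [13] studied this question for $n$ agents and $m$ candidates with Borda valuations, where an agent receives $m-1$ points for her first choice, $m-2$ for her second, and so on. Their benchmark is proportionality ($Prop$), which asks for $t(m-1)/n$ points after $t$ rounds. Their main result in the online setting is that the leximin mechanism misses this benchmark by at most $1$. They showed that no smaller constant works for all numbers of rounds, and conjectured that leximin becomes exactly proportional after enough rounds.

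In this paper, we show that much more can be promised. Let $\mu=(m-1)/2$ and $\sigma^2=(m^2-1)/12$. Our main result (Theorem 12) is a deterministic online mechanism for $n\ge3$ agents that gives every agent, after every round $t$:

- at least her proportional share minus $1$;
- at least her full proportional share, once $t\ge\lceil648\ln n\rceil$;
- at least $\mu t-\sigma\sqrt{2t}\,(1+\sqrt{\ln n})-O(m\log(mn))$.

Thus, the guaranteed utility per round rises from $(m-1)/n$ to $(m-1)/2$. Online leximin itself may give only $\lceil(m-1)/n\rceil$ per round (Example 1). For $n=2$, it is already optimal.

We then account for each term of the last bound. No mechanism guarantees more than $\mu t$. A loss of $(1-o(1))\sigma\sqrt{2t\ln n}$ is unavoidable as $n\to\infty$ with $\log n\ll t\le m^{n/4}$, even if the number of rounds is known (Theorem 8). Some upper limit of the form $t\le m^{O(n)}$ is needed here, since the loss can be kept at most $m^{n+1}/8$ forever (Theorem 14). For fixed $n\ge 3$, a loss of order $m\log m$ in some early round is unavoidable if the first guarantee is to be kept (Theorem 13).

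We also settle the conjecture of [13] (Theorem 9), and characterize the triples $(n,m,T)$ for which $Prop$ can be guaranteed over $T$ rounds (Theorem 5). Table 1 collects the results.

| Mechanism | Worst-case utility after $t$ rounds | Exact $Prop$ |
|---|---|---|
| Online leximin | at least $\lfloor t(m-1)/n\rfloor$ [13]; at most $t\lceil (m-1)/n\rceil$ | for $t\ge n$ |
| Our online mechanism | at least $t(m-1)/n-1$; at least $\mu t-\sigma\sqrt{2t}(1+\sqrt{\ln n})-O(m\log(mn))$ | for $t\ge\lceil648\ln n\rceil$ |
| Best mechanism that is told $t$ | $\mu t-(1+o(1))\sigma\sqrt{2t\ln n}$, as $n\to\infty$ with $\log n\ll t\le m^{n/4}$ | see Theorem 5 |

*Table 1: Results for $n\ge3$ agents with Borda valuations.*

## 2 Related Works

Conitzer et al. [6] introduced public decision-making, and Freeman et al. [8] studied Nash welfare in its online version. The closest work to ours is [13], and we know of no stronger guarantee stated for its Borda setting. With unrestricted valuations, Neoh and Teh [18] rule out every constant approximation of proportionality up to one item against an adaptive adversary. Kahana et al. [14] allow an additive error that grows with time (we rely on the description in [18]).

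In the voting literature, Lackner [16] and Kozachinskiy et al. [15] consider sequences of decisions with approval ballots. Hazon et al. [12] consider rankings, but study the representation of groups. Bogomolnaia et al. [4] study worst-case guarantees for a single decision, including those of vetoes and of the uniform lottery. Babichenko et al. [1] use quantiles of a random allocation as fair shares.

Our tools come from combinatorial games and online learning. Lemma 1 is the method of conditional expectations [7, 20], which Benadè et al. [3] applied to online fair division. A loss of order $m\sqrt{t\log n}$ is a routine consequence of it. The function $H$ below is taken from work on prediction with experts [10, 11, 22]. The new parts are the matching lower bound, the combination with proportionality in every round, and the results on exact proportionality.

Lower bounds that match a potential strategy are known for drifting games [19, 21]. They assume many chips (here, agents), in [21] at least a power of $T$. Our bound needs only about $\log_m T$ agents. It uses a rearrangement argument as in [5] and a theorem of M. Hall [9]. For $m=2$ our setting is a balancing game with $\pm1$ vectors, whose value over an unlimited number of rounds was determined by Bárány and Lim [2].

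## 3 Definitions

There are $n\ge2$ agents and a set $C$ of $m\ge2$ candidates. A *Borda valuation* is a bijection $C\to\{0,\dots,m-1\}$. In round $t$, each agent $i$ reports a Borda valuation $v_i^t$, and the mechanism selects $o^t\in C$. The utility of $i$ after round $t$ is $u_i^t=\sum_{s\le t}v_i^s(o^s)$. All of our results assume Borda valuations.

An *offline* mechanism sees all $T$ rounds in advance. A *semi-online* mechanism knows $T$, but sees the valuations one round at a time. An *online* mechanism does not know $T$ either. All mechanisms are deterministic.

Let $Prop^t=t(m-1)/n$. An outcome satisfies $Prop$ if $u_i^T\ge Prop^T$ for all $i$. It is a *$1$-additive approximation* of $Prop$ if $u_i^T\ge Prop^T-1$ for all $i$. The latter implies proportionality up to one round ($Prop1$) [13]. Throughout, we write
$$m-1=qn+r,\qquad q\ge 0,\quad 1\le r\le n .$$

**Definition 3.1.** $G=G(n,m,T)$ is the largest integer such that some semi-online mechanism always gives every agent at least $G$ after $T$ rounds. The *optimal loss* is $\Delta=\mu T-G$.

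Two agents with opposite rankings receive $m-1$ points together in each round. Hence $\Delta\ge0$, and not even an offline mechanism guarantees more than $\mu T$.

Let $X$ be uniform on $\{0,\dots,m-1\}$, and let $S_t$ be a sum of $t$ independent copies of $X$. The mean of $X$ is $\mu$ and its variance is $\sigma^2$. We have $\sigma\le\mu\le\sqrt3\sigma$ and $m\le4\sigma$. Moreover, for real $\lambda\ne0$,
$$\mathbb E\,e^{\lambda(X-\mu)}=\frac{\sinh(m\lambda/2)}{m\sinh(\lambda/2)}\le e^{\lambda^2\sigma^2/2}.\tag{1}$$
Indeed, $\ln(\sinh x/x)-x^2/6$ is non-increasing for $x>0$, because $\coth x-1/x\le x/3$. By Markov's inequality,
$$\Pr[S_t<\mu t-d]<e^{-d^2/(2\sigma^2t)}\qquad(d>0,\ t\ge1).\tag{2}$$
We write $y^+=\max(y,0)$.

## 4 Mechanisms

**Leximin.** In each round, $\mathsf{LMin}_{\mathsf{on}}$ selects a candidate for which the new utility vector, sorted in non-descending order, is lexicographically largest. Ties are broken arbitrarily. $\mathsf{LMin}_{\mathsf{off}}$ applies the same criterion to complete outcomes. Kahana and Hazon [13] prove that $\mathsf{LMin}_{\mathsf{on}}$ gives $u_i^t\ge\lfloor Prop^t\rfloor$ for all $i$ and $t$.

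**Potential mechanisms.** Given functions $f_0,f_1,\dots$, the corresponding potential mechanism selects in round $t$ a candidate $c$ that minimizes $\sum_if_t(u_i^{t-1}+v_i^t(c))$. The functions are *valid* if $\mathbb Ef_t(u+X)\le f_{t-1}(u)$ for every round $t$ and every integer $0\le u\le(t-1)(m-1)$.

**Lemma 1.** *If the functions are valid, then $\sum_if_t(u_i^t)\le nf_0(0)$ after every round.*

*Proof.* For a uniformly random candidate $c$, each $v_i^t(c)$ is distributed as $X$. So the average of the minimized sum over the candidates is at most $\sum_if_{t-1}(u_i^{t-1})$. ∎

**Reservation.** We can hand out some points for certain, and still retain a choice among several candidates. The case $k=1$ of the next lemma is from [13].

**Lemma 2.** *Let $k\ge1$, and let $x_1,\dots,x_n$ be non-negative integers with $\sum_ix_i\le m-k$. In any round, there are a set $C'$ of $k$ candidates and Borda valuations $v_i':C'\to\{0,\dots,k-1\}$ such that $v_i(c)\ge x_i+v_i'(c)$ for all $i$ and all $c\in C'$.*

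*Proof.* Delete the $x_i$ worst candidates of each agent $i$, and keep $k$ of the remaining ones. Let $v'_i$ rank them as $v_i$ does. The values of $v_i$ on $C'$ are distinct integers that are at least $x_i$, which gives the inequality. ∎

## 5 Semi-Online Setting

We first study what is possible when $T$ is known. The impossibility results of this section also apply to online mechanisms. We begin with a way to construct rounds in which the choice of the mechanism hardly matters. The *spread* of a function is its maximum minus its minimum.

**Lemma 3.** *Let $\varphi_1,\dots,\varphi_p:\{0,\dots,m-1\}\to\mathbb R$ have mean zero and spread at most $\gamma$, where $\gamma>0$. There are Borda valuations $v_1,\dots,v_p$ such that $z(c)=\sum_i\varphi_i(v_i(c))$ satisfies $\sum_cz(c)=0$ and $|z(c)|<\gamma$ for all $c$.*

*Proof.* We add the agents one at a time and keep the spread of the sum at most $\gamma$. Order the candidates so that the current sum is non-decreasing, and choose $v_i$ so that $\varphi_i(v_i(c))$ is non-increasing. The new sum changes between any two candidates by a number in $[0,\gamma]$ plus a number in $[-\gamma,0]$, as required. Finally, $z$ sums to zero, so it either vanishes or takes both signs. Hence $|z(c)|<\gamma$. ∎

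This places $G$ between two quantiles of the utility of a random outcome.

**Theorem 4.** *If $g$ is an integer with $n\Pr[S_T<g]<1$, then $G\ge g$. In particular, $\Delta\le\sigma\sqrt{2T\ln n}$. Conversely, $n\Pr[S_T<G]<T$.*

*Proof.* The functions $f_t(u)=\Pr[u+S_{T-t}<g]$ are valid with equality, and $f_T$ is the indicator of $u<g$. By Lemma 1, fewer than one agent ends below $g$. The bound on $\Delta$ follows from (2).

For the converse, take $g=G$ and a mechanism that guarantees $G$. In round $t$, choose the valuations by Lemma 3, with $\varphi_i(x)=f_t(u_i^{t-1}+x)-f_{t-1}(u_i^{t-1})$ and $\gamma=1$. The sum $\sum_if_t(u_i^t)$ starts at $n\Pr[S_T<G]$, drops by less than $1$ per round, and ends at $0$. ∎

### 5.1 Exact Proportionality

**Theorem 5.** *The following are equivalent for $n,m\ge2$ and $T\ge1$.*

1. *Every instance has an outcome that satisfies $Prop$.*
2. *Some semi-online mechanism satisfies $Prop$.*
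3. *Either $n$ divides $T(m-1)$, or all of the following hold: $n\ge3$, $T\ge2$, $n<m^T$, and $(n,m,T)\ne(3,3,2)$.*

*Proof.* Clearly, 2 implies 1. To show that 1 implies 3, suppose that $n$ does not divide $T(m-1)$. We give an instance without a proportional outcome in each excluded case.

- If $n=2$, use opposite rankings. The two utilities sum to the odd number $T(m-1)$.
- If $T=1$, each agent needs $q+1$ points. Since $n(q+1)\ge m$, we can make every candidate one of the $q+1$ worst candidates of some agent.
- If $n\ge m^T$, assign to each outcome an agent who values all of its winners at $0$.
- If $(n,m,T)=(3,3,2)$, let $v_i^t(c_j)=(j-i)\bmod3$ in both rounds. In every outcome, some agent receives at most $1<4/3$.

Now assume 3. If $n$ divides $T(m-1)$, use $\mathsf{LMin}_{\mathsf{on}}$. If $T\ge n\ge3$, use Theorem 9, whose proof is independent of this section. So let $2\le T<n$, and put $h=\lceil Prop^T\rceil-1$. At most $\binom{h+T}{T}$ non-negative integer vectors of length $T$ have sum at most $h$. By Theorem 4, it suffices to show that $n\binom{h+T}{T}<m^T$.

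For $h=0$ this is assumed. For $h\ge1$ we have $hn\le T(m-1)-1$, and so $m\ge h+2$. It thus suffices to show that $R(T)<1$, where
$$R(j)=\frac{j(m-1)-1}{h\,m^j}\binom{h+j}{j}.$$
For $j\ge2$,
$$\frac{R(j+1)}{R(j)}\le\frac53\cdot\frac{h+3}{3}\cdot\frac1{h+2}<1.$$
Since $(2m-3)/m^2$ is strictly decreasing for $m\ge3$,
$$R(2)=\frac{(2m-3)(h+1)(h+2)}{2hm^2}\le\frac{(2h+1)(h+1)}{2h(h+2)}\le1,$$
and $R(2)=1$ only if $h=1$ and $m=3$. Hence $R(T)<1$ unless $T=2$, $h=1$ and $m=3$. These values force $n=3$, which is the excluded triple. ∎

### 5.2 The Optimal Loss

The converse in Theorem 4 accumulates an error in every round, and it says nothing once $T>n$. We now use some of the agents to cancel this error. The first step is to show that six agents can imitate a single agent with an arbitrary bounded integer valuation.

We use Hall's theorem [9]: if $z_1,\dots,z_m\in\mathbb Z_m$ sum to zero, then there are two orderings $a_1,\dots,a_m$ and $b_1,\dots,b_m$ of $\mathbb Z_m$ with $a_j-b_j=z_j$ for all $j$.

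**Lemma 6.** *Let $z:C\to\mathbb Z\cap[-m,m]$ sum to zero. There are Borda valuations $v_1,\dots,v_6$ with $z=\sum_{i=1}^6(v_i-\mu)$.*

*Proof.* For Borda valuations $a$ and $b$, we have $a-b=(a-\mu)+((m-1-b)-\mu)$, and $m-1-b$ is a Borda valuation. So it suffices to write $z$ as a sum of three differences of Borda valuations.

By Hall's theorem, $z=a-b+me$ for some Borda valuations $a,b$ and some integer function $e$. Since $m|e(c)|\le2m-1$, the values of $e$ lie in $\{-1,0,1\}$. Since $e$ sums to zero, it equals $1$ on $p$ candidates and $-1$ on $p$ candidates, for some $p\le\lfloor m/2\rfloor$.

Let $h\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$. For $j=0,\dots,p-1$, give one candidate with $e=1$ the pair of values $(j+h,j)$, and one candidate with $e=-1$ the pair $(j,j+h)$. Give each remaining candidate the same unused value in both coordinates. As $p\le h$ and $p+h\le m$, this defines two Borda valuations whose difference is $he$. Finally, $me=\lfloor m/2\rfloor e+\lceil m/2\rceil e$. ∎

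Next, we expand the error in base $m$ and assign six agents to each digit.

**Lemma 7.** *For every integer $k\ge1$ with $6k<n$,*
$$(n-6k)\,\mathbb E(G-S_T)^+\le12\Delta+Tm^{1-k}.$$

*Proof.* Fix a mechanism that guarantees $G$. Split the agents into groups $B_0,\dots,B_{k-1}$ of six, and a set $M$ of $n-6k$ agents. Let $f_t(u)=\mathbb E(G-u-S_{T-t})^+$, and define
$$\Psi_t=\sum_{i\in M}f_t(u_i^t)+\sum_{j=0}^{k-1}m^{-j}\sum_{i\in B_j}(\mu t-u_i^t).$$
Then $\Psi_0=(n-6k)\,\mathbb E(G-S_T)^+$. After round $T$ every agent has at least $G$, so $\Psi_T\le6\Delta\sum_jm^{-j}\le12\Delta$. It remains to choose the valuations so that $\Psi$ drops by at most $m^{1-k}$ per round.

Consider round $t$. For $i\in M$, the function $\varphi_i(x)=f_t(u_i^{t-1}+x)-f_{t-1}(u_i^{t-1})$ has mean zero. Its spread is at most $m$, since $f_t$ is $1$-Lipschitz. Choose the valuations of $M$ by Lemma 3. If $c$ is selected, the first sum in $\Psi$ changes by $y_0(c)$, where $y_0:C\to[-m,m]$ sums to zero.

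For $j=0,\dots,k-1$, round each value of $y_j$ up or down to obtain an integer function $z_j$ that still sums to zero. This is possible because the fractional parts sum to an integer. Put $y_{j+1}=m(y_j-z_j)$. By induction, every $y_j$ and $z_j$ sums to zero and takes values in $[-m,m]$.

By Lemma 6, we can choose the valuations of $B_j$ so that $\sum_{i\in B_j}(v_i^t-\mu)=z_j$. Whichever candidate $c$ is selected,
$$\Psi_t-\Psi_{t-1}=y_0(c)-\sum_{j=0}^{k-1}m^{-j}z_j(c)=m^{-k}y_k(c)\ge-m^{1-k}.\qquad∎$$

We also need Kolmogorov's lower exponential bound [17, Lemma 8.1]. For every $\gamma>0$ there are $A_\gamma,\delta_\gamma>0$ with the following property. Let $Y$ be a finite sum of independent mean-zero variables, each bounded in absolute value by $a$, and let $b^2=\mathbb EY^2$. If $x\ge A_\gamma b$ and $xa\le\delta_\gamma b^2$, then $\Pr[Y>x]\ge\exp(-(1+\gamma)x^2/(2b^2))$.

**Theorem 8.**

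*(a) For every $\varepsilon\in(0,1)$ there is a constant $A$ such that, whenever $n\ge A$, $m\ge2$ and $A\ln n\le T\le m^{n/4}$,*
$$(1-\varepsilon)\,\sigma\sqrt{2T\ln n}\le\Delta\le\sigma\sqrt{2T\ln n}.$$

*(b) If $n\ge7$, $k=\lfloor(n-1)/6\rfloor$ and $T\le m^{2k}/784$, then $\Delta\ge m\sqrt T/364$.*

*Proof.* Let $Y=\mu T-S_T$, so that $G-S_T=Y-\Delta$.

(a) The upper bound is in Theorem 4. Put $D=\sigma\sqrt{2T\ln n}$, and suppose that $\Delta<(1-\varepsilon)D$. Take $k=\lceil n/8\rceil$. For $n\ge120$ we have $n-6k\ge n/5$. Also, $Tm^{1-k}\le m\sqrt T\le4D$. Lemma 7 therefore gives $\mathbb E(Y-\Delta)^+\le80D/n$.

Apply Kolmogorov's bound with $\gamma=\varepsilon/2$, $a=\mu$, $b=\sigma\sqrt T$ and $x=(1-\varepsilon/2)D$. Its conditions hold for large $A$, since $x/b\ge\sqrt{(\ln n)/2}$ and $xa/b^2\le\sqrt{6(\ln n)/T}$. We get $\Pr[Y>x]\ge n^{-1+\varepsilon/2}$, and hence
$$\mathbb E(Y-\Delta)^+\ge\frac{\varepsilon D}2\,n^{-1+\varepsilon/2}.$$
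Thus $\varepsilon n^{\varepsilon/2}\le160$, which is false for large $A$.

(b) Since $|X-\mu|\le\sqrt3\sigma$, we have $\mathbb EY^4\le3\sigma^4T^2$. By symmetry and Hölder's inequality,
$$\mathbb EY^+\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge\frac{\sigma\sqrt T}{2\sqrt3}\ge\frac{m\sqrt T}{14}.$$
Lemma 7 gives $\mathbb EY^+-\Delta\le12\Delta+m\sqrt T/28$, and the claim follows. ∎

## 6 Online Setting

### 6.1 The Leximin Mechanism

We first observe that $\mathsf{LMin}_{\mathsf{on}}$ can stay far below $\mu t$.

**Example 1.** In every round, let all agents value $c_m$ at $q+1=\lceil(m-1)/n\rceil$. Let each other candidate be among the $q+1$ worst candidates of some agent. This is possible because $n(q+1)\ge m-1$. By induction, the utilities stay equal and $\mathsf{LMin}_{\mathsf{on}}$ always selects $c_m$. Every agent receives exactly $t(q+1)$.

If $n$ divides $m-1$, the same choices are forced on every online mechanism that guarantees $\lfloor Prop^t\rfloor$ in all rounds. To do better, a mechanism must use the full point of slack that a $1$-additive approximation allows.

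Nevertheless, leximin does become exactly proportional, as conjectured in [13], with one exception.

**Theorem 9.** *If $n\ge3$ and $T\ge n$, then $\mathsf{LMin}_{\mathsf{on}}$ and $\mathsf{LMin}_{\mathsf{off}}$ satisfy $Prop$. For $m=n\ge3$ and $T=n-1$, $\mathsf{LMin}_{\mathsf{on}}$ does not. If $n=2$, both satisfy $Prop$ when $T(m-1)$ is even, and no mechanism does when it is odd.*

*Proof.* The minimum utility under $\mathsf{LMin}_{\mathsf{off}}$ is at least that under $\mathsf{LMin}_{\mathsf{on}}$, so we consider only the latter. The case $n=2$ follows from the guarantee $\lfloor Prop^T\rfloor$ and from opposite rankings.

For $m=n$, use Example 1 for $n-2$ rounds, followed by a round in which every candidate is last for some agent. Some agent ends with $n-2<(n-1)^2/n$.

Now let $T\ge n\ge3$. If $r=n$, then $Prop^T$ is an integer and we are done, so assume $r<n$. The *level* of agent $i$ after round $t$ is $u_i^t-qt$. We must show that all final levels are at least $Tr/n$.

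Say that *state $(a,\ell)$* holds if all levels are at least $a$, and at most $\ell$ of them equal $a$. We start in state $(0,n)$, and $(a,0)$ is the same as $(a+1,n)$. If some candidate leads to a given state, then so does the leximin choice. Hence the following transitions are guaranteed in one round:

- **(R1)** $(a,\ell)\to(a,\lfloor\ell/(r+1)\rfloor)$.
- **(R2)** $(a,\ell)\to(a+1,\lfloor n/(r+1-\ell)\rfloor)$, if $\ell\le r$.

For (R1), apply Lemma 2 with all $x_i=q$ and $k=r+1$. None of these $k$ candidates lowers a level, and each agent fails to rise under at most one of them. Now average over the $k$ candidates. For (R2), argue in the same way with $x_i=q+1$ for the agents at level $a$, $x_i=q$ for the others, and $k=r+1-\ell$.

Let $p$ be the least integer with $(r+1)^p>n$. By (R1), the minimum level never falls, and it rises at least once in any $p$ consecutive rounds. There are four cases.

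*Case 1: $n<2r$.* The first round leads to $(0,1)$, and then (R2) gives $(a,1)\to(a+1,1)$. The final levels are at least $T-1\ge Tr/n$.

*Case 2: $n\in\{2r,2r+1\}$ and $r\ge2$.* Rules (R1), (R2), (R1) give $(a,n)\to(a,1)\to(a+1,2)\to(a+2,n)$. The final levels are at least $\lfloor2T/3\rfloor\ge T/2\ge Tr/n$, since $T\ge4$.

*Case 3: $n\ge2r+2$ and $n\ge6$.* Let $j=\lfloor n/(r+1)\rfloor$. Either $r\ge2$ and $j\ge2$, or $r=1$ and $j\ge3$. In both cases $(r+1)^j\ge(r+1)(j+1)>n$, so $p\le n/(r+1)$. The final levels are at least $\lfloor T(r+1)/n\rfloor\ge Tr/n$.

*Case 4: $r=1$ and $n\in\{3,4,5\}$.* Here $p=2,3,3$, respectively. For $T\ge n$, the inequality $\lfloor T/p\rfloor\ge T/n$ fails only when $n=4$ and $T=5$. In that case we need level $2$.

If all levels are at least $1$ after two rounds, three more rounds suffice. Otherwise, by (R1), exactly two agents were at level $0$ after round 1. In round 2, each of the two candidates from Lemma 2 raises exactly one of these agents, and one of the two candidates also raises a third agent. So the sorted levels after round 2 are lexicographically at least $(0,1,1,2)$. Thus exactly one agent is at level $0$, and some agent is at level $2$ or more. The next three rounds lead to $(1,3)$, $(1,1)$ and $(1,0)$. ∎

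### 6.2 Beyond Proportionality

We first remove the knowledge of $T$ from Theorem 4. Let $H(z)=\int_0^z(z-w)e^{w^2/2}\,dw$ for $z\ge0$, and let $H(z)=0$ for $z<0$.

**Definition 6.1.** $\mathsf{Half}$ is the potential mechanism with $f_0(0)=0$ and
$$f_t(u)=\sqrt t\,\Big(H\Big(\frac{\mu t-u}{\sigma\sqrt t}\Big)-1\Big)\qquad(t\ge1).$$

**Theorem 10.** *$\mathsf{Half}$ gives $u_i^t\ge\mu t-\sigma\sqrt{2t}\,(1+\sqrt{\ln n})$ for all $i$ and $t$.*

*Proof.* For $t\ge1$ and real $y$, and also for $t=y=0$, let
$$F_t(y)=\sqrt{\frac2\pi}\int_0^\infty\frac{\cosh(\lambda y)\,e^{-\lambda^2t/2}-1}{\lambda^2}\,d\lambda .$$
For $t\ge1$, integration by parts gives $F_t(0)=-\sqrt t$. Differentiation under the integral gives $F_t''(y)=t^{-1/2}e^{y^2/(2t)}$. Since $F_t$ is even, $F_t(y)=\sqrt t\,(H(|y|/\sqrt t)-1)$. So $F_t$ increases with $|y|$, and $f_t(u)=F_t\big((\mu t-u)^+/\sigma\big)$.

Let $Z=(\mu-X)/\sigma$. By symmetry and (1), $\mathbb E\cosh(\lambda(y+Z))\le\cosh(\lambda y)e^{\lambda^2/2}$. Therefore, $\mathbb EF_t(y+Z)\le F_{t-1}(y)$ whenever the right side is defined. Take $y=(\mu(t-1)-u)/\sigma$. As $(y+Z)^+\le|y^++Z|$,
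$$\mathbb Ef_t(u+X)=\mathbb EF_t\big((y+Z)^+\big)\le\mathbb EF_t(y^++Z)\le F_{t-1}(y^+)=f_{t-1}(u).$$
Thus the functions are valid.

Put $z_i=(\mu t-u_i^t)/(\sigma\sqrt t)$. Lemma 1 gives $\sum_iH(z_i)\le n$, so $H(z_i)\le n$ for each $i$. For $z\ge a=\sqrt{2\ln n}$ we have $H(z)\ge n(z-a)^2/2$. Hence $z_i\le a+\sqrt2$. ∎

From now on, let $n\ge3$ and $L=\lceil648\ln n\rceil$. Since $\sigma\le\mu$ and $\ln n>1$, $\mathsf{Half}$ gives
$$u_i^t\ge(m-1)\Big(\frac t2-\sqrt{2t\ln n}\Big)\ge\frac49(m-1)t\qquad\text{for }t\ge L.\tag{3}$$

This exceeds $Prop^t$, but Theorem 10 does not provide a $1$-additive approximation in the early rounds. Our plan is to build up a surplus over $Prop^t$ safely, and then take risks that the surplus covers. The next lemma provides the initial surplus.

**Lemma 11.** *Let $n\ge3$ and $K=m-1\le n$. There is a mechanism $\mathsf{Start}$ for $L$ rounds that gives every agent $u_i^t\ge tK/n-1$ for all $t\le L$, and $u_i^L\ge\frac49KL$.*

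*Proof.* Let $\beta=12/5$ if $n=3$, and $\beta=n-1/2$ if $n\ge4$. $\mathsf{Start}$ is the potential mechanism with
$$f_t(u)=\beta^{\,tK/n-u-1-1/n}+\Pr\big[u+S_{L-t}<\tfrac49KL\big].$$
These functions are valid provided that
$$\sum_{x=0}^K\beta^{K/n-x}\le K+1.\tag{4}$$

For $n=3$ and $K=1,2,3$, the left side of (4) is less than $1.9$, $2.86$ and $3.991$, respectively. For $n\ge4$, it is at most $\beta^{K/n}\beta/(\beta-1)$. This bound is convex in $K$, so we only need to check the two endpoints. At $K=1$ it is at most $\sqrt2\cdot\frac75<2$. At $K=n$ it equals $\beta+1+\frac1{\beta-1}<n+1$.

Next, $\beta^{1+1/n}\ge n+\frac15$. For $n=3$ this says $2.4^4\ge3.2^3$, and for $n\ge4$ it follows from $\beta^{1/n}\ge1+1/n$. By (2) and $\sigma\le K/2$, we also have $\Pr[S_L<\frac49KL]\le e^{-L/162}\le n^{-4}$. Therefore,
$$nf_0(0)\le1-\frac1{5n+1}+\frac1{n^3}<1.$$

By Lemma 1, both summands of $f_t(u_i^t)$ are always less than $1$. The first summand gives $nu_i^t>tK-n-1$, and hence $nu_i^t\ge tK-n$ by integrality. The second, at $t=L$, gives $u_i^L\ge\frac49KL$. ∎

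We now return to an arbitrary $m$. A *stake* is a number $K\in\{r,r+n,\dots,m-1\}$. To *run a mechanism with stake $K$*, we apply Lemma 2 in each round with $x_i=(m-1-K)/n$ and $k=K+1$. The mechanism then chooses from $C'$ according to the valuations $v'_i$. Each run is a new instance with $K+1$ candidates and zero initial utilities.

Call $u_i^t-Prop^t$ the *surplus* of agent $i$. If she collects $b$ points under $v_i'$ in $\ell$ rounds of a run, her surplus increases by at least
$$b-\ell K/n.\tag{5}$$

**Algorithm 1: $\mathsf{Staged}$**

1. Repeat $18$ times: run $\mathsf{Start}$ with stake $r$ for $L$ rounds.
2. Set $s\leftarrow2L$.
3. Let $K$ be the largest stake with $KL/n\le s$.
4. If $K<m-1$, run $\mathsf{Half}$ with stake $K$ for $L$ rounds, set $s\leftarrow s+KL/9$, and return to step 3.
5. Run $\mathsf{Half}$ with stake $m-1$ in all remaining rounds.

Step 3 is well defined because $r\le n$. The mechanism never uses $T$, and each round needs $O(nm)$ evaluations of an explicit function of one variable. We can now prove our main result.

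**Theorem 12.** *Let $n\ge3$ and $m\ge2$. For every agent $i$ and round $t$, $\mathsf{Staged}$ guarantees:*

*(a) $u_i^t\ge Prop^t-1$;*

*(b) $u_i^t\ge Prop^t$, if $t\ge\lceil648\ln n\rceil$;*

*(c) $u_i^t\ge\mu t-\sigma\sqrt{2t}\,(1+\sqrt{\ln n})-O(m\log(mn))$, with an absolute implied constant.*

*Proof.* By Lemma 11, (3) and (5), every completed run of $L$ rounds with stake $K$ increases every surplus by at least $(\frac49-\frac1n)KL\ge KL/9$.

During a run of $\mathsf{Start}$, a surplus never falls more than $1$ below its value at the beginning of that run. After the first run, all surpluses are at least $L/9>1$. This proves (a) and (b) throughout step 1, at the end of which all surpluses are at least $2L$.

By induction, all surpluses are at least $s$ whenever step 3 is reached. In the next $L$ rounds they fall by at most $KL/n\le s$, by (5), and so they remain non-negative. In step 5 they also remain non-negative after these $L$ rounds, by (3) and (5). This completes (a) and (b).

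For (c), we bound the number $\tau$ of rounds before step 5. If $K<m-1$ in step 3, then $K+n$ is also a stake, so $KL/n>s-L\ge s/2$. Hence step 4 multiplies $s$ by at least $1+n/18\ge n^{1/18}$. Once $s\ge Lm$, step 3 selects $K=m-1$. Therefore,
$$\tau\le L\Big(19+\frac{18\ln m}{\ln n}\Big)=O(\log(mn)).$$
For $t>\tau$, Theorem 10 gives $u_i^t\ge\mu(t-\tau)-\sigma\sqrt{2t}\,(1+\sqrt{\ln n})$. For $t\le\tau$, this inequality is trivial. ∎

In particular, $\mathsf{Staged}$ satisfies $Prop1$ in every round. By Theorem 8(a), its loss is optimal up to a factor of $1+o(1)$ when $n\to\infty$ and $\log^2(mn)/\log n\ll t\le m^{n/4}$. For fixed $n$, the last term of (c) is also needed.

**Theorem 13.** *Let $n\ge3$ and $t=\lfloor\log_{n+1}m\rfloor$. For every online mechanism that is a $1$-additive approximation of $Prop$, there is an instance in which all agents have $u_i^t\le Prop^t+m$. In particular, $\mu t-u_i^t\ge t(m-1)/6-m$.*

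*Proof.* Let $s_j=\max_i(u_i^j-Prop^j)^+$. In round $j$, agent $i$ must receive at least
$$x_i=\lceil Prop^j-1-u_i^{j-1}\rceil^+\ge\frac{m-1}n-1-s_{j-1}.$$
We have $\sum_ix_i<m$, since otherwise we could make every candidate violate one of these demands.

Let the sets of the $x_i$ worst candidates of the agents be pairwise disjoint. This leaves $k=m-\sum_ix_i\le1+n(1+s_{j-1})$ candidates, and the mechanism must select one of them. Let each agent $i$ value them at $x_i,\dots,x_i+k-1$. Since $u_i^{j-1}+x_i\le Prop^j+s_{j-1}$, we get $s_j\le s_{j-1}+k-1$. Thus $1+s_j\le(n+1)(1+s_{j-1})$, and so $s_t<(n+1)^t\le m$. ∎

Finally, we show that the square-root growth of the optimal loss eventually stops. The proof extends the pairing strategy of balancing games from two candidates to $m$.

**Theorem 14.** *For all $n,m\ge2$, there is an online mechanism that gives $u_i^t\ge\mu t-m^{n+1}/8$ for all $i$ and $t$. Consequently, $\sup_T\Delta(n,m,T)=m^{\Theta(n)}$ for all sufficiently large $n$ and all $m\ge2$.*

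*Proof.* In round $t$, associate with each candidate $c$ the vector $(v_i^t(c)-\mu)_{i\le n}$. These $m$ vectors are distinct, sum to zero, and belong to $W=\{-\mu,-\mu+1,\dots,\mu\}^n$.

Maintain a set $P\subseteq W$, initially empty. If the vector of some candidate lies in $P$, select that candidate and remove its vector from $P$. Otherwise, select any candidate and insert the other $m-1$ vectors into $P$. In both cases, the selected vectors and the vectors of $P$ continue to sum to zero. Hence
$$\mu t-u_i^t=\sum_{w\in P}w_i\le\sum_{w\in W}w_i^+\le m^{n-1}\cdot\frac{m^2}8 .$$
The lower bound on the supremum is Theorem 8(a) with $T=\lfloor m^{n/4}\rfloor$. ∎

## 7 Conclusions and Future Work

With Borda valuations and at least three agents, a $1$-additive approximation of proportionality is compatible with a much stronger promise. In the long run every agent can receive half of her ideal utility, however large the group is. Online leximin is exactly proportional from round $n$ on, but its worst-case utility stays below $Prop^t+t$.

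Several questions remain. We prove a square-root lower bound on the loss only for $n\ge7$, and the sharp constant only as $n\to\infty$. We do not know the exact exponent in Theorem 14, and we have not optimized the constants in $\mathsf{Staged}$. Unlike $\mathsf{LMin}_{\mathsf{on}}$, our mechanism is not shown to meet the round-robin share of [6] during its first $L$ rounds. It would also be interesting to find the optimal guarantee for other scoring rules, where Lemma 1 still applies but Lemma 6 has no obvious analogue.

## References

[1] Y. Babichenko, M. Feldman, R. Holzman, and V. V. Narayan. Fair division via quantile shares. *STOC*, 2024.

[2] I. Bárány and J. Lim. Balancing games on unbounded sets. arXiv:2512.03273, 2025.

[3] G. Benadè, A. M. Kazachkov, A. D. Procaccia, and C.-A. Psomas. How to make envy vanish over time. *EC*, 2018.

[4] A. Bogomolnaia, R. Holzman, and H. Moulin. On guarantees, vetoes, and random dictators. *Theoretical Economics*, 18, 2023.

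[5] E. G. Coffman, Jr. and M. Yannakakis. Permuting elements within columns of a matrix in order to minimize maximum row sum. *Mathematics of Operations Research*, 9, 1984.

[6] V. Conitzer, R. Freeman, and N. Shah. Fair public decision making. *EC*, 2017.

[7] P. Erdős and J. L. Selfridge. On a combinatorial game. *Journal of Combinatorial Theory A*, 14, 1973.

[8] R. Freeman, S. M. Zahedi, and V. Conitzer. Fair and efficient social choice in dynamic settings. *IJCAI*, 2017.

[9] M. Hall, Jr. A combinatorial problem on abelian groups. *Proceedings of the AMS*, 3:584–587, 1952.

[10] N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa. Optimal anytime regret for two experts. *FOCS*, 2020.

[11] N. J. A. Harvey, C. Liaw, and V. Sanches Portella. Continuous prediction with experts' advice. arXiv:2206.00236, 2022.

[12] N. Hazon, L. Schmerler, and N. Teh. Proportional representation in temporal voting with ranked preferences. arXiv:2609.30555, 2026.

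[13] I. Kahana and N. Hazon. The leximin approach for a sequence of collective decisions. arXiv preprint, May 2023.

[14] I. Kahana, E. Segal-Halevi, and N. Hazon. Preprint, 2026. Cited as [KSHH26] in [18].

[15] A. Kozachinskiy, A. Shen, and T. Steifer. Optimal bounds for dissatisfaction in perpetual voting. *AAAI*, 2025.

[16] M. Lackner. Perpetual voting: Fairness in long-term decision making. *AAAI*, 2020.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[18] T. Y. Neoh and N. Teh. Closing gaps in online fair division. arXiv:2609.05310, 2026.

[19] R. E. Schapire. Drifting games. *Machine Learning*, 43, 2001.

[20] J. Spencer. Balancing games. *Journal of Combinatorial Theory B*, 23, 1977.

[21] Z. Wang and R. V. Kohn. A new approach to drifting games, based on asymptotically optimal potentials. arXiv:2207.11405, 2022.

[22] Z. Zhang, A. Cutkosky, and I. Ch. Paschalidis. PDE-based optimal strategy for unconstrained online learning. *ICML*, 2022.
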